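\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rk}{rk}

\title{Design of MDP Convolutional Codes\\ with a Prescribed Zero Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which zero patterns can be completed to the generator matrix of a Maximum Distance Profile (MDP) convolutional code. The criterion is of Hall type, can be checked in polynomial time, and reduces for block codes to the MDS condition of the GM-MDS theorem. More generally, we solve the completion problem for every concave target profile of column distances. As applications, we find the best column distances and free distance under arbitrary entrywise degree bounds, and we obtain MDP encoders with the fewest delayed coefficients. For every pattern satisfying the MDP criterion, the optimal column distances can be attained with a constant coefficient that generates a Reed--Solomon code defined over a subfield of polynomial size.
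\end{abstract}

\section{Introduction}

Restrictions on an encoder often take the form of prescribed zeros in a generator matrix. For a convolutional code with generator matrix $G(z)=\sum_tG_tz^t$, a zero in position $(a,c)$ of $G_t$ means that output $c$ does not use the symbol produced by source $a$ exactly $t$ steps earlier. Missing links, transmission delays and short buffers are all constraints of this kind. One then asks how large the distances can be made by choosing the remaining entries.

For block codes the answer is known. A $k\times n$ zero pattern can be completed to an MDS matrix exactly when any $i\geq1$ rows have at most $k-i$ common zeros. This \emph{MDS condition} comes from Hall's theorem. The GM-MDS theorem, conjectured in \cite{DSY14} and proved in \cite{Lov21,YH19}, adds that a Reed--Solomon code over a field of size at least $n+k-1$ suffices. There are versions for Gabidulin codes \cite{YH20}, linearized Reed--Solomon codes \cite{LWWS25} and polynomial codes \cite{BDG23}. Constraints on parity checks are studied in \cite{HYH26}.

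\emph{Maximum Distance Profile} (MDP) codes are the convolutional codes whose column distances are optimal for as long as the degree allows \cite{GRS06}. They exist for all parameters \cite{HRS05}, as do MDS and strongly MDS convolutional codes \cite{RS99,Hut08}. Much recent work concerns their field size; see e.g.\ \cite{Lie18,Che23,SQF26}. Dang, Lieb, Soto and Sprintson \cite{DLSS26}, continuing \cite{DLMSS25}, place the GM-MDS problem and the design of MDP codes side by side as matrix completion problems. They complete particular sparse patterns, in which $G_1$ has a single diagonal or triangular block, for windows of two time steps. We ask the question that joins their two examples: \emph{which zero patterns can be completed to an MDP code at all?} We have not found this question in the literature.

We show that the first $L+1$ column distances can be made optimal if and only if, for every $j\leq L$,
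\begin{center}
any $i\geq1$ rows of $[G_0\ G_1\ \cdots\ G_j]$ have at most $k(j+1)-i$ common prescribed zeros.
\end{center}
The condition involves only the $k$ rows of $G(z)$ and none of their shifts. It does not follow from Hall's theorem, because the variables of a sliding generator matrix are repeated, and a minor with a perfect matching can vanish identically (Remark~\ref{rem:hall}). Instead, we fix a generic parity check and look for rows with the required supports in its kernel, as is done for block codes in \cite{DSY14,BGM22}. The main new ingredient is an independent transversal theorem over $K[z]/(z^{L+1})$. It handles every concave distance profile, so the existence theorems of \cite{RS99,HRS05,Hut08} all correspond to one special pattern.

Section 2 fixes notation. Section 3 proves the transversal theorem. In Section 4, we solve the completion problem and apply the result to degree bounds and sparse encoders. In Section 5, we also prescribe the block code generated by $G_0$. Section 6 describes what remains open.

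\section{Preliminaries}

Throughout, $1\leq k<n$ and $[n]=\{1,\ldots,n\}$. We write $K$ for the algebraic closure of $\F_q$. A property holds for a \textbf{generic} element of a finite-dimensional $K$-vector space if it holds on a nonempty Zariski-open subset. Finitely many such properties hold simultaneously for a generic element.

\subsection{Convolutional Codes}

\begin{definition}
An $(n,k)$ \textbf{convolutional code} over a field $\F$ is the $\F[z]$-row span of a matrix $G(z)=\sum_tG_tz^t\in\F[z]^{k\times n}$ of rank $k$. Its \textbf{degree} $\delta$ is the largest degree of a $k\times k$ minor of $G$, and we speak of an $(n,k,\delta)$ code. We call $G$ \textbf{delay-free} if $\rk G_0=k$, and \textbf{left-prime} if its $k\times k$ minors have no common root in $\overline\F$. In the latter case the code is \textbf{non-catastrophic}.
\end{definition}

The \textbf{column distance} $d_j^c$ is the least weight of $(v_0,\ldots,v_j)$ over all codewords $\sum_tv_tz^t$ with $v_0\neq0$. The \textbf{free distance} $d_{\rm free}$ is the least total weight of a nonzero codeword. The truncations $(v_0,\ldots,v_j)$ of all codewords form the row space of the \textbf{sliding generator matrix}
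\[
G_j^c=\begin{bmatrix}G_0&\cdots&G_j\\&\ddots&\vdots\\0&&G_0\end{bmatrix}.
\]

\begin{theorem}\cite{GRS06}\label{thm:grs}
If $G$ is delay-free, then $d_j^c\leq(n-k)(j+1)+1$ for all $j$. Equality for one index implies equality for all smaller indices.
\end{theorem}

An $(n,k,\delta)$ code is \textbf{MDP} if equality holds at $j=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$. Unless stated otherwise, $L$ denotes an arbitrary nonnegative integer.

\subsection{Support Patterns and Profiles}

The \textbf{position} $(c,t)$ of a polynomial vector is the coefficient of $z^t$ in its $c$-th entry, and $t$ is its \textbf{time}. Put $W_j=[n]\times\{0,\ldots,j\}$. For a set $T$ of positions, $K^T$ is the space of vectors supported in $T$.

\begin{definition}
A \textbf{support pattern} is a tuple $S=(S_1,\ldots,S_k)$ of finite sets of positions. A \textbf{completion} of $S$ is a matrix $G(z)$ whose $a$-th row is supported in $S_a$ for every $a$. For $I\subseteq[k]$, set
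\[
N_j(I)=\Big|W_j\cap\bigcup_{a\in I}S_a\Big|.
\]
Let $\delta(S)$ be the largest degree of a $k\times k$ minor of the completion whose coefficients are independent variables, or $0$ if all these minors vanish.
\end{definition}

\begin{definition}
A \textbf{concave profile} is a sequence of integers $\rho_0,\ldots,\rho_L$ whose increments $p_j=\rho_j-\rho_{j-1}$, with $\rho_{-1}=0$, satisfy $p_0\geq p_1\geq\cdots\geq p_L\geq0$. A matrix $G$ \textbf{attains} $\rho$ if it is delay-free and $d_j^c\geq\rho_j+1$ for $0\leq j\leq L$.
\end{definition}

The MDP profile is $\rho_j=(n-k)(j+1)$. Every concave profile satisfies
\begin{equation}\label{eq:sub}
\rho_j\leq\rho_{e-1}+\rho_{j-e}\qquad(0\leq e\leq j\leq L).
\end{equation}
Our necessary conditions come from the following form of the Singleton bound.

\begin{lemma}\label{lem:singleton}
Suppose that $d_j^c\geq\rho_j+1$. Let $D$ be the space of truncated codewords supported in a set $T\subseteq W_j$. If $D$ contains a word with $v_0\neq0$, then $\dim D\leq|T|-\rho_j$.
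\end{lemma}

\begin{proof}
Every word in a reduced echelon basis of $D$ has weight at most $|T|-\dim D+1$, and one of these words has $v_0\neq0$.
\end{proof}

\begin{remark}\label{rem:hall}
Matchings do not decide whether a minor of $G_j^c$ can be nonzero. Let
\[
G(z)=\begin{bmatrix}a+bz&e&0\\c+dz^2&0&f\end{bmatrix},
\]
and take the columns $(1,0),(1,1),(1,2),(1,3),(2,1),(2,3),(3,2),(3,3)$ of $G_3^c$. The expansion of this minor contains the term $\pm abcde^2f^2$. Nevertheless the minor is identically zero, since the codeword $(c+dz^2,\,-a-bz)\,G(z)$ vanishes in all eight positions.
\end{remark}

\section{Construction of independent rows in a generic kernel}

Fix a concave profile $\rho$ and put $R=K[z]/(z^{L+1})$. We encode $\rho$ by the $R$-module
\[
Q=\bigoplus_{i=1}^{p_0}K[z]/(z^{m_i}),\qquad m_i=|\{j: p_j\geq i\}|,
\]
for which $\dim Q/z^{j+1}Q=\rho_j$. Dimensions and subspaces are always taken over $K$. Let $V$ be a free $R$-module of finite rank and let $\cH=\Hom_R(V,Q)$. For $V=R^n$ and the MDP profile, $\cH$ is the space of $(n-k)\times n$ polynomial matrices modulo $z^{L+1}$.

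For a subspace $E\subseteq V$, let $\dim_jE$ be the dimension of its image in $V/z^{j+1}V$. A vector or a tuple of vectors in $V$ is \textbf{delay-free} if its image in $V/zV$ is linearly independent. A delay-free $m$-tuple extends to an $R$-basis of $V$. Hence, if $M$ is its $R$-span, then $V/M$ is free and
\begin{equation}\label{eq:quot}
\dim_j\big((E+M)/M\big)=\dim_j(E+M)-m(j+1).
\end{equation}
Note that $\dim_j(E+M)$ is the rank of a matrix depending polynomially on the tuple. Moreover, every $x\in z^eV\setminus z^{e+1}V$ is $z^e$ times a delay-free vector, so for such $x$
\begin{equation}\label{eq:eval}
\{Hx: H\in\cH\}=z^eQ.
\end{equation}

We begin with a single subspace.

\begin{lemma}\label{lem:one}
Let $E\subseteq V$ be a subspace. For generic $H\in\cH$ the following hold.
\begin{itemize}
\item[(a)] If $\dim_jE\leq\rho_j$ for some $j$, then no delay-free $x\in E$ has $Hx\in z^{j+1}Q$.
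\item[(b)] If $\dim_jE\geq\rho_j$ for all $j$, then $H(E)=Q$.
\item[(c)] If $\dim_jE>\rho_j$ for all $j$, then $E\cap\ker H$ contains a delay-free vector.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following count. Let $\beta$ be a bilinear map on $\cH\times Y$ and let $Y'\subseteq Y$ be a subspace. Suppose that $\beta(\cdot,y)$ has rank at least $\dim Y$ for each $y\in Y\setminus Y'$. The pairs $(H,[y])\in\cH\times\mathbb P(Y)$ with $y\notin Y'$ and $\beta(H,y)=0$ then form a variety of dimension at most $\dim\cH-1$. So a generic $H$ has $\beta(H,y)\neq0$ for all $y\in Y\setminus Y'$.

(a) Let $Y$ and $Y'$ be the images of $E$ and $E\cap zV$ in $V/z^{j+1}V$, and let $\beta(H,x)=Hx\bmod z^{j+1}Q$. For $x\notin Y'$ the rank is $\rho_j$ by \eqref{eq:eval}, so the count applies.

(b) Let $Y_j$ be the space of linear forms on $Q$ that vanish on $z^{j+1}Q$. Thus $\dim Y_j=\rho_j$ and $Y_{-1}=0$. Put $\beta(H,y)=y\circ H|_E$ and let $y\in Y_j\setminus Y_{j-1}$. By \eqref{eq:eval}, we have $y(Hx)=0$ for all $H$ if and only if $x\in z^{j+1}V$. Hence $\beta(\cdot,y)$ has rank $\dim_jE\geq\rho_j$. Applying the count for each $j$, we find that no nonzero linear form vanishes on $H(E)$.

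(c) Take a basis of $E$ adapted to the filtration $E\cap z^eV$, ordered by increasing $e$, and replace $E$ by the span of the first $\rho_L+1$ basis vectors. This preserves the hypothesis, and $E\cap\ker H\neq0$ for every $H$. For $1\leq e\leq L$ we now have
\[
\dim(E\cap z^eV)=\rho_L+1-\dim_{e-1}E\leq\rho_L-\rho_{e-1}=\dim z^eQ.
\]
By \eqref{eq:eval}, the count applies to $Y=E\cap z^eV$, $Y'=E\cap z^{e+1}V$ and $\beta(H,x)=Hx$. So a generic $H$ is injective on $E\cap zV$, and every nonzero vector of $E\cap\ker H$ is delay-free.
\end{proof}

The next lemma will let us replace coefficients in $R$ by constants. The idea of studying the multipliers of a subspace is familiar from linear analogues of Kneser's addition theorem \cite{HLX02}.

\begin{lemma}\label{lem:mult}
Suppose that $\dim E=\rho_L$ and $\dim_jE>\rho_j$ for $0\leq j<L$. Then, for generic $x\in E$, every $r\in R$ with $r(E+Rx)\subseteq E+Rx$ lies in $K$.
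\end{lemma}

\begin{proof}
We may assume $L\geq1$, so that a generic $x\in E$ is delay-free. For delay-free $x\in E$, let $E_x$ be the image of $E$ in the free module $V_x=V/Rx$. Then $\dim E_x\leq\rho_L-1$.

Let $j<L$. By \eqref{eq:quot}, the condition $\dim_jE_x\geq\rho_j$ is open. It is also satisfied by some $x$. Indeed, Lemma~\ref{lem:one}(b),(c), applied modulo $z^{j+1}$, give a homomorphism $V\to Q/z^{j+1}Q$ that is surjective on $E$ and kills a delay-free $x\in E$, and it factors through $V_x/z^{j+1}V_x$. Thus a generic $x$ satisfies $\dim_jE_x\geq\rho_j$ for all $j<L$.

Fix such an $x$ and suppose that $rE_x\subseteq E_x$ with $r\notin K$. After subtracting a constant, $r$ is a unit times $z^e$ with $1\leq e\leq L$. Then $rE_x$ lies in $E_x\cap z^eV_x$ and has dimension $\dim_{L-e}E_x$. By \eqref{eq:sub},
\[
\dim E_x=\dim_{e-1}E_x+\dim(E_x\cap z^eV_x)\geq\rho_{e-1}+\rho_{L-e}\geq\rho_L,
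\]
a contradiction.
\end{proof}

We also need a standard fact on spaces of matrices of bounded rank; see \cite{Fla62}.

\begin{lemma}\label{lem:flanders}
If $A,B$ are linear maps with $\rk(A+tB)\leq\rk A$ for all $t\in K$, then $B(\ker A)\subseteq\operatorname{im}A$.
\end{lemma}

\begin{proof}
Let $Ax_1,\ldots,Ax_m$ be a basis of $\operatorname{im}A$, and suppose that $Ax=0$ and $Bx\notin\operatorname{im}A$. Then the vectors $(A+tB)x_i$ and $Bx=t^{-1}(A+tB)x$ are independent for all but finitely many $t\neq0$, so $A+tB$ has rank greater than $m$.
\end{proof}

\begin{definition}
A map $H\in\cH$ is \textbf{suitable} for subspaces $E_1,\ldots,E_k\subseteq V$ if $H(E_a)=Q$ for all $a$ and there is a delay-free tuple $(v_1,\ldots,v_k)$ with $v_a\in E_a\cap\ker H$.
\end{definition}

\begin{theorem}\label{thm:trans}
Let $E_1,\ldots,E_k\subseteq V$ be subspaces such that
\begin{equation}\label{eq:rado}
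\dim_j\sum_{a\in I}f_aE_a\geq\rho_j+|I|
\end{equation}
for all $0\leq j\leq L$, all nonempty $I\subseteq[k]$ and all units $f_a\in R$. Then a generic $H\in\cH$ is suitable.
\end{theorem}

For $L=0$ this is classical. It follows from Rado's theorem \cite{Rad42} and Lov\'asz's description of generic hyperplane sections \cite{Lov77}; for coordinate subspaces see also \cite[Proposition 2.1]{BGM22}. For $L>0$ the difficulty is that the $E_a$ are only $K$-subspaces, while dependencies between their elements have coefficients in $R$.

\begin{proof}
By Lemma~\ref{lem:one}(b), the open set $\cH^\circ=\{H: H(E_a)=Q\text{ for all }a\}$ is nonempty. The spaces $E_a\cap\ker H$ have constant dimension on it, so
\[
\mathcal Y=\{(H,v_1,\ldots,v_k): H\in\cH^\circ,\ v_a\in E_a\cap\ker H\}
\]
is a vector bundle over $\cH^\circ$. In particular, $\mathcal Y$ is irreducible and its projection to $\cH^\circ$ is open. Therefore the suitable maps form an open set, and it is enough to find one.

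We use induction on $k+L$. The case $k=1$ is Lemma~\ref{lem:one}. Let $k\geq2$ and suppose that no suitable map exists. We will contradict \eqref{eq:rado} for $I=[k]$ and $j=L$.

Let $P=E_1\times\cdots\times E_{k-1}$. For $w\in P$ put
\[
M_w=Rw_1+\cdots+Rw_{k-1},\qquad \overline E_w=(E_k+M_w)/M_w.
\]
The delay-free tuples form an open set $U\subseteq P$, which is nonempty by induction. Let $\Omega$ be the set of $w\in U$ at which each of the functions $\dim_j(E_k+M_w)$ takes its maximum over $P$. It is open and nonempty. By \eqref{eq:quot}, $\dim_j\overline E_w$ has a constant value $\sigma_j$ on $\Omega$, and this is its maximum over $U$.

\smallskip
\noindent\underline{Step 1}: \emph{There is $(H,v_1,\ldots,v_k)\in\mathcal Y$ such that $v=(v_1,\ldots,v_{k-1})$ lies in $\Omega$ and any $k-1$ of the $k$ vectors are delay-free.}

These are open conditions on the irreducible variety $\mathcal Y$, so it suffices to satisfy each separately. For the delay-free conditions this is the induction hypothesis. For the first condition, consider the pairs $(H,w)\in\cH\times U$ with $H(M_w)=0$. They form a vector bundle over $U$ with fibres $\Hom_R(V/M_w,Q)$, hence an irreducible variety. Its open subset given by $H\in\cH^\circ$ is nonempty by induction, and so it meets the nonempty open subset given by $w\in\Omega$. Appending $v_k=0$ to a common point gives a point of $\mathcal Y$ that satisfies the first condition.

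We fix a point as in Step 1 and write $M=M_v$.

\smallskip
\noindent\underline{Step 2}: \emph{We have $\sigma_j>\rho_j$ for $j<L$, and $\sigma_L=\rho_L$.}

Let $j<L$. The induction hypothesis modulo $z^{j+1}$ gives a homomorphism $V\to Q/z^{j+1}Q$ that is surjective on $E_k$ and kills a delay-free tuple $(w_1,\ldots,w_k)$ with $w_a\in E_a$. Let $w=(w_1,\ldots,w_{k-1})$. The induced map from the image of $\overline E_w$ modulo $z^{j+1}$ to $Q/z^{j+1}Q$ is surjective and kills the nonzero class of $w_k$. So $\sigma_j\geq\dim_j\overline E_w>\rho_j$.

Since $H(E_k)=Q$ and $H(M)=0$, we have $\sigma_L\geq\rho_L$. Suppose that $\sigma_L>\rho_L$. By Lemma~\ref{lem:one}(c), a generic $H'\in\Hom_R(V/M,Q)$ kills a delay-free vector of $\overline E_v$. A generic such $H'$ also lies in $\cH^\circ$, because $H$ does. Then $H'$ is suitable, contrary to our assumption.

\smallskip
\noindent\underline{Step 3}: \emph{For $w\in\Omega$ and $r_1,\ldots,r_{k-1}\in R$,}
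\begin{equation}\label{eq:tangent}
\sum_{a<k}r_aw_a\in E_k\quad\Longrightarrow\quad r_aE_a\subseteq E_k+M_w\ \text{ for all }a<k.
\end{equation}

Consider the $K$-linear map $\Phi_w:E_k\oplus R^{k-1}\to V$ given by $(y,r)\mapsto\sum_ar_aw_a-y$. Its image is $E_k+M_w$, so its rank is maximal over $P$. For $x\in E_a$, replacing $w_a$ by $w_a+tx$ changes $\Phi_w$ into $\Phi_w+tB$, where $B(y,r)=r_ax$. Now \eqref{eq:tangent} follows from Lemma~\ref{lem:flanders}.

\smallskip
\noindent\underline{Step 4}: \emph{After multiplying the $E_a$ by units, we may assume that}
\begin{equation}\label{eq:norm}
v_k=v_1+\cdots+v_{k-1}\qquad\text{and}\qquad E_1+M=\cdots=E_k+M=:F.
\end{equation}

By Step 2, $H$ induces a bijection $\overline E_v\to Q$. Since $Hv_k=0$, we get $v_k=\sum_{a<k}f_av_a$ with $f_a\in R$. Each $f_a$ is a unit, as otherwise the $k-1$ vectors other than $v_a$ would not be delay-free. Replace $E_a$ and $v_a$ by $f_aE_a$ and $f_av_a$ for $a<k$, and transport $\Omega$ accordingly. This preserves \eqref{eq:rado}, the modules $M_w$ and Steps 1--3, and it gives the first equation. By \eqref{eq:tangent}, we now have $E_a+M\subseteq E_k+M$. Equality holds because $H(E_a)=Q$ forces $\dim(E_a+M)/M\geq\rho_L=\sigma_L$.

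\smallskip
\noindent\underline{Step 5}: \emph{The space $Z=E_k+\langle v\rangle$ has dimension $\rho_L+k-1$ and contains every $E_a$.} Here $\langle\cdot\rangle$ denotes the span over $K$.

Fix $c<k$. Let $x\in E_c$ be generic, and let $v'$ be the tuple $v$ with $v_c$ replaced by $x$. Then $v'\in\Omega$, since this open condition holds for $x=v_c$. By \eqref{eq:norm}, $E_c$ maps onto $\overline E_v$, and by Step 2 the subspace $\overline E_v\subseteq V/M$ satisfies the hypothesis of Lemma~\ref{lem:mult}. So only constants multiply $F'=F+Rx$ into itself.

Let $w\in\{v,v'\}$ and suppose that $\sum_ar_aw_a\in E_k$. By \eqref{eq:tangent}, $r_aE_a\subseteq E_k+M_w\subseteq F'$. Since $F'=E_a+M+Rx$, this gives $r_aF'\subseteq F'$, and hence $r_a\in K$ for every $a$. We have shown that $E_k\cap M_w=E_k\cap\langle w\rangle$. Therefore
\[
\dim(E_k+\langle w\rangle)=\dim E_k-\dim(E_k\cap M_w)+k-1=\rho_L+k-1.
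\]
The first equation of \eqref{eq:norm} shows that $v_c\in E_k+\langle v'\rangle$, so $Z\subseteq E_k+\langle v'\rangle$. These two spaces have the same dimension, and thus $x\in Z$. As $x$ was generic, $E_c\subseteq Z$.

\smallskip
Step 5 gives $\dim(E_1+\cdots+E_k)\leq\rho_L+k-1$, which contradicts \eqref{eq:rado}.
\end{proof}

For the subspaces that we need, the units in \eqref{eq:rado} can be ignored.

\begin{lemma}\label{lem:graded}
Let $E_a$ be graded subspaces of a finite-dimensional graded $K[z]$-module, where $\deg z=1$. If $f_a\in K[z]$ and $f_a(0)\neq0$, then $\dim\sum_af_aE_a\geq\dim\sum_aE_a$.
\end{lemma}

\begin{proof}
Choose a basis of $\sum_aE_a$ consisting of homogeneous vectors $x_i\in E_{a_i}$. The lowest-degree components $f_{a_i}(0)x_i$ of the vectors $f_{a_i}x_i$ are independent, so these vectors are independent.
\end{proof}

\section{Construction of codes with a prescribed support pattern}

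We can now prove our main result. Put
\[
q_0=(L+1)\binom{n(L+1)}{\rho_L}.
\]

\begin{theorem}\label{thm:main}
For a support pattern $S$ and a concave profile $\rho$, the following are equivalent.
\begin{itemize}
\item[(a)] Over some field, $S$ has a completion that attains $\rho$.
\item[(b)] $N_j(I)\geq\rho_j+|I|$ for all $0\leq j\leq L$ and all nonempty $I\subseteq[k]$.
\item[(c)] Over every $\F_q$ with $q>q_0$, $S$ has a completion that attains $\rho$.
\end{itemize}
If these hold, $\rho_0\geq1$ and $q>q_0+2\delta(S)+1$, then the completion can be chosen left-prime and of degree $\delta(S)$.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). To see that (a) implies (b), apply Lemma~\ref{lem:singleton} to $T=W_j\cap\bigcup_{a\in I}S_a$. The rows in $I$ give $|I|$ independent words with $v_0\neq0$ that are supported in $T$.

Assume (b), and note that it implies $p_j\leq p_0<n$. We first find a completion over $K$. Let $V=R^n$ and $E_a=K^{S_a\cap W_L}$. By (b) and Lemma~\ref{lem:graded}, applied in $V/z^{j+1}V$, condition \eqref{eq:rado} holds. Choose a suitable $H$ that also satisfies Lemma~\ref{lem:one}(a) for each of the finitely many spaces $K^T$ with $T\subseteq W_L$. Let $G$ have as its rows a delay-free tuple of vectors $v_a\in E_a\cap\ker H$. The truncation to $W_j$ of any codeword is mapped by $H$ into $z^{j+1}Q$. If its constant term is nonzero, it therefore has weight greater than $\rho_j$. So $G$ attains $\rho$.

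Next we pass to $\F_q$. Call a pair $(j,T)$ with $j\leq L$ \emph{critical} if $T\subseteq W_j$, $|T|=\rho_j$ and $|T\cap W_i|>\rho_i$ for $0\leq i<j$. We claim that a matrix attains $\rho$ if and only if, for each critical pair, $G_j^c$ has full row rank after the columns in $T$ are deleted.

Suppose that the rank conditions hold. Those with $j=0$ give $\rk G_0=k$. If $d_j^c\leq\rho_j$ with $j$ minimal, take the support of a truncated codeword of weight $d_j^c$ with $v_0\neq0$, and add positions at time $j$ until it has size $\rho_j$. This is possible because $p_j\leq n$, and it gives a critical pair that violates the rank condition. Conversely, suppose that $G$ attains $\rho$ and that $(j,T)$ is critical. As $G$ is delay-free, $G_j^c$ has full row rank, and a truncated codeword whose first nonzero block is at time $e$ has weight at least $d_{j-e}^c>\rho_{j-e}$. By \eqref{eq:sub}, $T$ has at most $\rho_j-\rho_{e-1}\leq\rho_{j-e}$ positions from time $e$ on, so it cannot support this word. This proves the claim.

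Given a critical pair, add $p_i$ positions at each time $i$ with $j<i\leq L$. This gives a set $T'\subseteq W_L$ of size $\rho_L$. It determines the pair, since $j$ is the least index with $|T'\cap W_j|\leq\rho_j$. So there are at most $\binom{n(L+1)}{\rho_L}$ critical pairs. For each, choose a full-size minor of $G_j^c$ that avoids $T$ and is nonzero at the completion found above. Every free coefficient of $G$ occurs, linearly, in at most $L+1$ rows of $G_j^c$. Hence the product $\Pi$ of these minors is a nonzero polynomial of degree at most $q_0$ in each variable. If $q>q_0$, it is nonzero at some point with coordinates in $\F_q$. This proves (c).

Finally, let $\rho_0\geq1$. For $\zeta\in K$ and $u\in K^k$ with support $I\neq\emptyset$, the equation $uG(\zeta)=0$ imposes at least $N_0(I)\geq|I|+1$ independent linear conditions on a completion $G$. The pairs $(\zeta,[u])$ with this support form a variety of dimension $|I|$. So a generic completion is left-prime, and it has a $k\times k$ minor $f$ of degree $\delta=\delta(S)$. Fix such a completion, and choose a $K$-linear combination $g$ of its $k\times k$ minors that is coprime to $f$. Now regard $f$ and $g$ as polynomials in $z$ of formal degree $\delta$ whose coefficients depend on the completion. These coefficients have degree at most one in each variable. Thus the leading coefficient of $f$ times the resultant of $f$ and $g$ is a nonzero polynomial of degree at most $2\delta+1$ in each variable. Multiplying $\Pi$ by it gives the last assertion.
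\end{proof}

For the MDP profile we obtain the criterion announced in the Introduction.

\begin{corollary}\label{cor:mdp}
Let $\delta=\delta(S)$ and $L=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$. Then $S$ has a completion that generates a non-catastrophic $(n,k,\delta)$ MDP code if and only if
\begin{equation}\label{eq:mdp}
\Big|\bigcap_{a\in I}(W_j\setminus S_a)\Big|\leq k(j+1)-|I|\qquad(0\leq j\leq L,\ \emptyset\neq I\subseteq[k]).
\end{equation}
In this case every field of size $q>(L+1)\binom{n(L+1)}{k(L+1)}+2\delta+1$ suffices.
\end{corollary}

\begin{remark}
Condition (b) can be checked with $k(L+1)$ bipartite matching computations. For each $j$ and $a$, take $\rho_j+1$ copies of $S_a\cap W_j$ and one copy of every other $S_b\cap W_j$, and test for a system of distinct representatives.

Concavity cannot be dropped from Theorem~\ref{thm:main}. The pattern $(a+bz,\ c+dz,\ 0)$ satisfies (b) for $(\rho_0,\rho_1)=(1,3)$, and both increments are at most $n-k=2$. However, Theorem~\ref{thm:grs} applied to the first two columns gives $d_1^c\leq3$.
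\end{remark}

\begin{remark}
The field size in Corollary~\ref{cor:mdp} is comparable to the bound $(L+1)(n-k)\binom{n(L+1)}{k(L+1)}$, which is among those proved for unconstrained MDP codes in \cite[Theorem 4.2]{Lie18}. For $L=1$ and no constraints, explicit constructions over much smaller fields are known \cite{Che23,SQF26}. A bound linear in $n$, as in the GM-MDS theorem, is impossible in general because of the lower bound $\Omega_L(n^{L-1})$ of \cite{Che23}.
\end{remark}

If a small loss in distance is allowed, then fields of polynomial size suffice. The reason is that suitability is certified by one polynomial of low degree. We keep $V=R^n$ and $E_a=K^{S_a\cap W_L}$. As coordinates of $H$ we use the coefficients of the images of the $n$ unit vectors.

\begin{lemma}\label{lem:cert}
Let $H^*$ be suitable. There is a polynomial $\Delta$ in the coordinates of $H$ such that $\Delta(H^*)\neq0$ and every $H$ with $\Delta(H)\neq0$ is suitable. For such $H$, the delay-free tuple can be chosen over any field containing the coordinates of $H$. Moreover, $\Delta$ is a $k\times k$ determinant whose nonzero entries are, up to sign, $\rho_L\times\rho_L$ minors of the $\rho_L\times n(L+1)$ matrix of $H$.
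\end{lemma}

\begin{proof}
For $T\subseteq W_L$ of size $\rho_L+1$, let $y_T(H)\in K^T\cap\ker H$ be the vector of signed maximal minors of $H|_{K^T}$. Choose $B_a\subseteq S_a\cap W_L$ such that $H^*$ maps $K^{B_a}$ bijectively to $Q$. Then $E_a\cap\ker H^*$ is spanned by the vectors $y_T(H^*)$ with $B_a\subset T\subseteq S_a\cap W_L$. By multilinearity, we can choose one such set $T_a$ for each $a$ so that the tuple $(y_{T_a}(H^*))_a$ is delay-free. Let $\Delta(H)$ be a $k\times k$ minor of the constant terms of the $y_{T_a}(H)$ that is nonzero at $H^*$. If $\Delta(H)\neq0$, these vectors form a delay-free tuple. In particular $y_{T_a}(H)\neq0$, which gives $H(E_a)=Q$.
\end{proof}

\begin{theorem}
Suppose that condition (b) of Theorem~\ref{thm:main} holds. Let $\varepsilon>0$ and $q\geq\max\{2k\rho_L,\,8^{1/\varepsilon}\}$. Then $S$ has a delay-free completion over $\F_q$ with
\[
d_j^c>\rho_j+1-\varepsilon n(j+1)\qquad(0\leq j\leq L).
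\]
\end{theorem}

\begin{proof}
Take $\Delta$ from Lemma~\ref{lem:cert}, and choose the coordinates of $H$ independently and uniformly in $\F_q$. By the Schwartz--Zippel lemma, $\Delta(H)=0$ has probability at most $k\rho_L/q\leq1/2$. Up to scalars, at most $2^{n(j+1)}q^{\rho_j-\varepsilon n(j+1)}$ delay-free vectors in $\F_q^{W_j}$ have weight at most $\rho_j+1-\varepsilon n(j+1)$. Each is mapped into $z^{j+1}Q$ with probability $q^{-\rho_j}$. So the probability that this happens for some $j$ and some such vector is at most
\[
\sum_{j\geq0}(2q^{-\varepsilon})^{n(j+1)}\leq\tfrac13.
\]
Hence some $H$ avoids both events, and we take its delay-free tuple as the rows of $G$.
\end{proof}

We next consider constraints $\deg g_{ac}\leq\mu_{ac}$ on the entries of $G(z)=(g_{ac}(z))$, where $\mu_{ac}=-1$ prescribes a zero entry. Here
\[
N_j(I)=\sum_{c=1}^n\min\Big\{j+1,\ 1+\max_{a\in I}\mu_{ac}\Big\},
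\]
and we write $N_\infty(I)$ for the eventual value. For these patterns the best profile is always concave, so we obtain all the optimal distances.

\begin{theorem}\label{thm:degree}
Suppose that $s=\min_I(N_0(I)-|I|)\geq1$, where minima are over nonempty $I\subseteq[k]$. Every delay-free $G$ with $\deg g_{ac}\leq\mu_{ac}$ satisfies
\begin{align*}
d_j^c&\leq1+\min\Big\{s(j+1),\ \min_I\big(N_j(I)-|I|\big)\Big\}\qquad(j\geq0),\\
d_{\rm free}&\leq1+\min_I\big(N_\infty(I)-|I|\big).
\end{align*}
Over every sufficiently large finite field, one such $G$ is left-prime and attains all these bounds.
\end{theorem}

\begin{proof}
If $N_0(I)-|I|=s$, the rows in $I$ vanish outside $|I|+s$ columns. Theorem~\ref{thm:grs} for the code that they generate gives $d_j^c\leq s(j+1)+1$. The other bounds are the Singleton bound for the constant linear combinations of the rows in a set $I$.

Write the bound on $d_j^c$ as $1+\rho_j$. On $j\geq0$, the sequence $\rho_j$ is a minimum of nondecreasing concave sequences, so it is nondecreasing and concave. Also $\rho_0=s$ and $\rho_1\leq2s$, so $p_0\geq p_1$. Choose $L$ with $\rho_L=\min_I(N_\infty(I)-|I|)$ and apply Theorem~\ref{thm:main}. The remaining equalities follow from $d_{\rm free}\geq d_j^c\geq d_L^c$ for $j\geq L$.
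\end{proof}

\begin{remark}
Let $\mu_{ac}=\nu_a$, where the $\nu_a$ differ by at most one and sum to $\delta$. Then Theorem~\ref{thm:degree} gives $(n,k,\delta)$ codes with
\[
d_j^c=1+\min\big\{(n-k)(j+1),\ (n-k)(\lfloor\delta/k\rfloor+1)+\delta\big\}.
\]
These codes are MDP and strongly MDS, so this case recovers the existence results of \cite{RS99,HRS05,Hut08}. The best free distance for given Forney indices was found in \cite{ANP16}. Theorem~\ref{thm:degree} allows a separate bound on every entry and optimizes all column distances at the same time.
\end{remark}

We call the entries of $G_1,G_2,\ldots$ the \textbf{delayed coefficients} of $G$. The diagonal encoders of \cite{DLMSS25,DLSS26} have only $\delta$ nonzero delayed coefficients, for $\delta=n-k<k$ and hence $L=1$. The next result has no restriction on $L$.

\begin{corollary}\label{cor:sparse}
Let $\delta\geq n-k$ and $L=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$. Consider generator matrices of non-catastrophic $(n,k,\delta)$ MDP codes over a sufficiently large finite field.
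\begin{itemize}
\item[(i)] If $\delta<k$, there is one of the form $G_0+G_1z$ in which $G_1$ has just $\delta$ nonzero entries, all on its diagonal. No matrix $G_0+G_1z$ of degree $\delta$ has fewer.
\item[(ii)] If $\delta\geq k$, the least possible number of nonzero delayed coefficients is $k\big((n-k)L-k+1\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $p=n-k$. If every $S_a$ contains $W_0$, then \eqref{eq:mdp} holds for $j=0$, and for $j\geq1$ it reads
\begin{equation}\label{eq:delayed}
N_j(I)-n\geq pj-k+|I|.
\end{equation}

(i) Take $S_a=W_0\cup\{(a,1)\}$ for $a\leq\delta$ and $S_a=W_0$ otherwise. Then $\delta(S)=\delta$. The left side of \eqref{eq:delayed} is at least $|I|-(k-\delta)$, and $\delta\geq pL$, so Corollary~\ref{cor:mdp} applies. Minimality follows from $\delta\leq\rk G_1$.

(ii) Each row has weight at least $p(L+1)+1$, of which at most $n$ lies in $G_0$. This gives the lower bound. Now write $\delta=km+t$ with $0\leq t<k$, and put $e=p\lfloor\delta/p\rfloor$. Then $pL=pm+e$, and
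\[
\delta\geq e>\delta-p\geq k-p,\qquad e>\delta/2>t.
\]
Let $\nu_a=m+1$ for $a\leq t$ and $\nu_a=m$ for $t<a\leq k$. There are $pm+\delta-k\geq pL-k$ positions at times $1,\ldots,m$ that are not of the form $(a,\nu_a)$. Let $B$ consist of the first $pL-k$ of them in order of time, and note that $pL-k>p(m-1)$. Set $S_a=W_0\cup B\cup\{(a,\nu_a)\}$, so that $\delta(S)=\sum_a\nu_a=\delta$. The left side of \eqref{eq:delayed} is at least
\[
\begin{cases}
\min\{nj,|B|\}\geq pj&\text{if }j<m,\\
|B|+|I|-t\geq pm-k+|I|&\text{if }j=m,\\
|B|+|I|=pL-k+|I|&\text{if }m<j\leq L.
\end{cases}
\]
So Corollary~\ref{cor:mdp} applies, and each row has $pL-k+1$ delayed positions.
\end{proof}

\section{Construction of MDP codes from a prescribed block code}

The constructions in \cite{DLMSS25,DLSS26} start from a superregular or Vandermonde matrix over a small field and complete it over an extension. For an arbitrary pattern, we now determine which MDS codes can be the row space of $G_0$.

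In this section $p=n-k$ and $\rho_j=p(j+1)$. So $Q=R^p$, and an element of $\cH$ is a $p\times n$ matrix $H_0+H_1z+\cdots+H_Lz^L$. For a block code $C$ of length $n$, let $C_a$ be the subcode supported in $\{c:(c,0)\in S_a\}$. We use the same letters after extending the field.

\begin{theorem}\label{thm:base}
Let $C$ be an $[n,k]$ MDS code over $\F_q$ with parity-check matrix $H_0$. The following are equivalent.
\begin{itemize}
\item[(a)] Over $K$, the pattern $S$ has a completion such that $G_0$ generates $C$ and $d_L^c=p(L+1)+1$.
\item[(b)] Some suitable $H$ has constant coefficient $H_0$.
\item[(c)] For all $0\leq j\leq L$ and all nonempty $I\subseteq[k]$,
\[
\dim\sum_{a\in I}C_a+N_j(I)-N_0(I)\geq pj+|I|.
\]
\end{itemize}
In this case such a completion exists over every $\F_{q^d}$ with $q^d>q_0$.
\end{theorem}

\begin{proof}
Let $\Lambda=\{v\in K[z]^n: v_0\in C\}$, and regard $E_a$ as a space of polynomial vectors of degree at most $L$.

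Assume (a). The rows of $G$ span a free direct summand of $R^n$. It is the kernel of a surjection $H:R^n\to R^p$, whose constant coefficient we can normalize to $H_0$. Lemma~\ref{lem:singleton} gives $\dim(E_a\cap\ker H)\leq\dim E_a-\rho_L$, so $H(E_a)=Q$. This proves (b).

Assume (b). Since $Hv\in zQ$ exactly when $v\in\Lambda$, we have $H(E_a\cap\Lambda)=zQ$. The left side of (c) is the dimension of the truncation of $\sum_{a\in I}(E_a\cap\Lambda)$ to $W_j$. The map $H$ sends this space onto $zQ/z^{j+1}Q$, which has dimension $pj$, and kills $|I|$ independent vectors in it. This proves (c).

Assume (c). For $L=0$, statement (a) is Rado's theorem, that is, Theorem~\ref{thm:trans} with $L=0$ and $Q=0$ applied to the $C_a$. Let $L\geq1$. Extend a basis $b_1,\ldots,b_k$ of $C$ to a basis $b_1,\ldots,b_n$ of $K^n$. Then $\Lambda$ is a free $K[z]$-module with basis $b_1,\ldots,b_k,zb_{k+1},\ldots,zb_n$. We apply Section 3 to
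\[
R'=K[z]/(z^L),\qquad V'=\Lambda/z^L\Lambda,\qquad Q'=(R')^p,
\]
and to the images $E'_a$ of $E_a\cap\Lambda$ in $V'$. For $1\leq j\leq L$ we have the graded decomposition
\[
\Lambda/z^j\Lambda=C\oplus zK^n\oplus\cdots\oplus z^{j-1}K^n\oplus z^j(K^n/C),
\]
in which the images of the $E'_a$ are graded. Since $C$ is MDS, any $i$ unit vectors span a subspace of dimension $\min\{p,i\}$ in $K^n/C$. Hence
\[
\dim_{j-1}\sum_{a\in I}E'_a=\dim\sum_{a\in I}C_a+N_{j-1}(I)-N_0(I)+\min\{p,\ N_j(I)-N_{j-1}(I)\}.
\]
This is at least $pj+|I|$, by (c) for $j-1$ and for $j$. By Lemma~\ref{lem:graded} and Theorem~\ref{thm:trans}, a generic $H':V'\to Q'$ kills vectors $v_a\in E_a\cap\Lambda$ whose images in $\Lambda/z\Lambda=C\oplus z(K^n/C)$ are independent. For generic $H'$, the induced map $\Lambda/z\Lambda\to K^p$ is injective on the second summand, so its kernel projects injectively to $C$. Thus the constant terms of the $v_a$ form a basis of $C$. Let $G$ have rows $v_1,\ldots,v_k$.

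Suppose that a codeword with nonzero constant term has truncation $y\in K^{W_L}$ with support $T$ of size at most $p(L+1)$. Since $C$ is MDS, $T$ has more than $p$ positions at time $0$, and $\dim(K^T\cap\Lambda)=|T|-p\leq pL$. The vector $y$ is delay-free in $V'$. It is killed by $H'$, because $z^{L+1}K[z]^n\subseteq z^L\Lambda$. For generic $H'$ this is excluded by Lemma~\ref{lem:one}(a), applied to the images of the finitely many spaces $K^T\cap\Lambda$. Together with Theorem~\ref{thm:grs}, this proves (a).

Finally, the completions for which row $a$ of $G_0$ lies in $C_a$ for every $a$ form a linear space defined over $\F_q$. It has coordinates each of which affects only one row of $G$. The polynomial $\Pi$ from the proof of Theorem~\ref{thm:main}, chosen nonzero at the completion in (a), has degree at most $q_0$ in each of them. So it has a nonzero value over $\F_{q^d}$ when $q^d>q_0$.
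\end{proof}

To treat Reed--Solomon codes we use a consequence of the GM-MDS theorem due to Brakensiek, Gopi and Makam. For a $k\times n$ matrix $\Gamma$ and $A\subseteq[n]$, let $\Gamma_A$ be the span of the columns indexed by $A$.

\begin{theorem}\cite[Corollary 1.14]{BGM22}\label{thm:bgm}
Let $A_1,\ldots,A_\ell\subseteq[n]$ have size at most $k$. Then $\dim(\Gamma_{A_1}\cap\cdots\cap\Gamma_{A_\ell})$ is the same for a generic $k\times n$ Vandermonde matrix as for a generic $k\times n$ matrix.
\end{theorem}

\begin{corollary}\label{cor:rs}
Let $L\geq0$ and suppose that $S$ satisfies \eqref{eq:mdp}.
\begin{itemize}
\item[(i)] If $S$ prescribes no zeros in $G_0$, then the conditions of Theorem~\ref{thm:base} hold for every $[n,k]$ MDS code.
\item[(ii)] In general, for every prime power $q\geq n+k(n-k-1)(L+1)$, they hold for some Reed--Solomon code over $\F_q$.
\end{itemize}
\end{corollary}

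\begin{proof}
(i) Here $C_a=C$ and $N_0(I)=n$, so condition (c) is exactly \eqref{eq:mdp}.

(ii) Let $A_a=\{c:(c,0)\notin S_a\}$, which has size less than $k$. If $\Gamma$ generates $C$, then
\[
\dim\sum_{a\in I}C_a=k-\dim\bigcap_{a\in I}\Gamma_{A_a}.
\]
On the open set of MDS matrices the spaces $\Gamma_{A_a}$ have constant dimension, so their intersection is smallest for generic $\Gamma$. By Theorems~\ref{thm:main} and~\ref{thm:base}, some MDS code over a finite subfield of $K$ satisfies (c). By Theorem~\ref{thm:bgm}, some Reed--Solomon code over such a subfield does too.

Condition (c) is invariant under scaling the columns. Up to such a scaling, the Reed--Solomon code with evaluation points $x_1,\ldots,x_n$ has the parity-check matrix $H_0(x)=(x_c^i)_{0\leq i<p,\,c\in[n]}$. So there is a suitable $H^*$ whose constant coefficient has this form. Take $\Delta$ from Lemma~\ref{lem:cert} and substitute $H_0=H_0(x)$. The variable $x_c$ occurs in at most $L+1$ columns of the matrix of $H$, with degree at most $p-1$. Therefore
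\[
\Delta\cdot\prod_{c<c'}(x_c-x_{c'})
\]
is a nonzero polynomial in $x$ and the entries of $H_1,\ldots,H_L$, of degree at most $k(L+1)(p-1)+n-1<q$ in each $x_c$. It remains nonzero after some substitution $x\in\F_q^n$. For these evaluation points, (b) and hence (c) hold.
\end{proof}

\begin{remark}
In particular, the sparse patterns of Corollary~\ref{cor:sparse} attain the optimal $d_L^c$ with $G_0$ generating any given MDS code. Note that we prescribe the row space of $G_0$, and its basis is chosen over the extension field. For their special patterns, \cite{DLMSS25,DLSS26} prescribe the matrix $G_0$ itself and give the other entries explicitly.
\end{remark}

\section{Conclusion}

For every concave profile, and in particular for MDP codes, the Singleton bounds for sets of rows in initial windows are the only obstruction to completing a zero pattern. This gives a single criterion for all patterns, and it determines the best distances under entrywise degree bounds.

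Our results are existence statements. For the exact profile, we choose the coefficients outside the zero set of a polynomial, over a field whose size may be exponential in $n(L+1)$. It remains open to give explicit completions for general patterns, and to decide whether a feasible pattern can force a much larger field than the unconstrained problem. Two further problems are to treat profiles that are not concave, and to characterize the matrices $G_0$, rather than their row spaces, that can be completed.

\end{document}
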